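\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{booktabs, array, cite}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eq}{\operatorname{eq}}
\newcommand{\suc}{\operatorname{suc}}

\title{Hearthstone with Unbounded Stats and Hidden Hands is EXPTIME-hard in Polynomially Many Turns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Hearthstone with random effects and hidden hands.
We keep the usual limits on the battlefield, hands and decks, and remove only the turn limit and the bound on numbers such as Attack and Health.
We prove that it is EXPTIME-hard to tell whether the player to move wins with probability at least $0.99$ or at most $0.01$ under optimal play.
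This holds for positions with eleven minions, three cards in hand and empty decks, which are completely known to both players, and from which every game ends after polynomially many turns.
The only random element is a buff to a card in hand, whose recipient the opponent does not see.
For the eleven kinds of cards that we use, and a turn bound given in unary, the problem is EXPTIME-complete, and it is PSPACE-complete if the hands are face up.
The PSPACE-hardness needs only nine minions and no cards in hands or decks.
\end{abstract}

\section{Introduction}

\textit{Hearthstone} is a two-player online CCG (collectible card game) published by Blizzard Entertainment.
The players alternate turns, in which they play cards and attack, until one of their heroes dies.
Many cards have random effects, and a player cannot see the opponent's hand.
So the natural question about a position is not only whether there is a forced win, but with what probability the position can be won.

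For games of perfect information, complexity usually depends on the length of play \cite{hearn}.
Games of polynomial length are in PSPACE, and public random moves do not change this \cite{papadimitriou}.
EXPTIME-hardness, as for Chess \cite{chess}, comes from plays of exponential length.
Hidden information breaks this pattern.
In 1997, Feige and Kilian \cite{feige} showed that games of polynomial length capture EXPTIME when a referee tosses private coins and talks privately to each player.

Several CCGs have been studied.
In 2017, Bosboom and Hoffmann \cite{netrunner} obtained weak NP-hardness for Netrunner.
Churchill, Biderman, and Herrick \cite{magic} embedded a Turing machine in Magic: The Gathering, and Biderman \cite{arithmetic} showed that this game is as hard as arithmetic.
In 2026, Nicolosi, Pisciotta, and Bresolin \cite{yugioh} proved that it is undecidable whether a given Yu-Gi-Oh!\ strategy is winning, and Dalaklis and Fields \cite{riftbound} embedded a Turing machine in Riftbound.
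These undecidability results rely on plays of unbounded length.

For Hearthstone, Hoffmann, Lynch, and Winslow \cite{hoffmann} proved in 2020 that winning in one turn is NP-hard if the battlefield, the hand or the deck may be arbitrarily large.
In 2023, Zhang \cite{zhang} proved that mate-in-$n$ is PSPACE-hard with arbitrarily large decks whose order is known.
He asked whether the game is harder with random elements, and what happens for large battlefields or hands.
He also raised the question of EXPTIME-hardness, observing that a reduction from formula games would need exponentially many turns.

In this paper, we answer these three questions.
Like Zhang, we allow unbounded numbers on the cards and remove the turn limit, but we do not enlarge the battlefield, the hands or the decks.
We prove that one random effect, whose outcome only its owner sees, makes it EXPTIME-hard even to approximate the winning probability in a game of \emph{polynomially} many turns (Theorem~\ref{thm:main}).
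For the same cards with hands face up, the problem is PSPACE-complete, and hardness holds with nine minions and nothing in hands or decks (Theorem~\ref{thm:open}).
Both lower bounds therefore hold in all three generalizations of \cite{hoffmann}.
The decks are empty, so no assumption about their order is needed.

The proof has two steps.
The first shows that the partition game used by Zhang becomes EXPTIME-hard when part of the sum is a random secret of one player.
This is a variant of the theorem of Feige and Kilian, and we prove it in full because our positions have no referee with private channels.
We use their binary search over polynomial encodings of a computation, the sum-check protocol \cite{lfkn}, an evaluation point chosen secretly in advance as in streaming proofs \cite{streaming}, and the standard cut-and-choose technique.
The second step stores a whole partition game in the stats of a few minions, so that no deck is needed to supply its numbers one at a time.
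The digit masks used there are in the style of Jones and Matiyasevich \cite{jones}.

\section{Mechanism of Hearthstone}\label{sec:rules}

\textbf{Overview.}
We call the player to move the friendly hero (she) and her opponent the enemy hero (he).
A \emph{round} is a friendly turn followed by an enemy turn.
In each turn the player draws a card and has 10 Mana to pay for cards and the hero power.
The $j$th attempt to draw from an empty deck instead deals $j$ \emph{Fatigue} damage to that player's hero.
Damage to a hero removes Armor first and then Health, and a hero with no Health left loses.
Both heroes are Rogue, whose hero power equips a weapon with 1 Attack and 2 Durability.

\textbf{Minion Cards.}
A minion has Attack and Health, and it dies when its Health is no longer positive.
Each side of the battlefield holds at most 7 minions, and a hand holds at most 10 cards.
Minions and heroes are called \emph{characters}.
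In its owner's turn, a character with positive Attack may attack one opposing character.
Attacks are optional, and a minion normally cannot attack in the turn in which it is summoned.
When a minion is attacked, it and the attacker each take damage equal to the other's Attack.
In particular, attacking a minion with 0 Attack does not damage the attacker.
Damage stays from turn to turn.
A minion's ongoing and triggered abilities work only while it is on the battlefield.

\textbf{Weapon Cards.}
A weapon gives its Attack to the hero, and loses 1 Durability whenever the hero attacks.
It is destroyed when its Durability runs out or another weapon is equipped.

\textbf{Keywords.}
While a player has minions with \emph{Taunt}, the opponent can attack only those minions.
A \emph{Battlecry} takes effect when the minion is played from the hand.
A minion with \emph{Rush} may attack minions in the turn in which it is summoned.
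A character that is \emph{Frozen} during the opponent's turn cannot attack in its owner's next turn, and thaws at the end of that turn.

\textbf{Hidden Information.}
Both players see the battlefield, the heroes and all actions, and they remember what they have seen.
Each player sees only his or her own hand.
When an effect buffs a random minion in a hand, the choice is uniform and independent of earlier choices, and only the owner learns which card was chosen.
We also consider the \emph{face-up} game, in which both hands are always visible.

\textbf{Generalizing.}
We allow Attack, Health, Armor and Durability to be arbitrary non-negative integers, written in binary, and we remove the limit of 89 turns.
All limits on numbers of cards stay in force.
An instance is a position known to both players (except for the order of the shuffled decks, if they are not empty), together with a number $E$ written in unary.
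Its \emph{value} is the largest probability with which the friendly hero can guarantee to win within $E$ rounds.
Both players may randomize.
The \emph{value problem} asks whether the value is at least $1/2$.
Without random elements and hidden information, this is the mate-in-$E$ problem.

\textbf{Others.}
We use eleven kinds of cards from the Wild format, listed in the Appendix.
As in \cite{hoffmann, zhang}, a position may contain cards of any class, and cards may have modified stats or Taunt.
Those papers describe how such cards arise in play; here the position is simply the input.
Since Hearthstone is revised from time to time, we take the rules above and the card texts in the Appendix as the definition of the game.

\section{Complexity of Hearthstone}

\subsection{Secret Partition Game}

We add a secret to the partition game of Wolfe \cite{wolfe}, in the form where each move takes or leaves one number.

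Instance: Non-negative integers $a_1,\dots,a_{n+m}$ and a target $T$, where $n\ge2$ and $m\ge0$.

Play: A uniformly random string $s\in\{0,1\}^m$ is shown to Left only.
Then bits $z_1,\dots,z_n$ are chosen publicly in this order, those with odd index by Left and those with even index by Right.
Left wins if and only if
\begin{equation}\label{eq:partition}
\sum_{i=1}^n z_ia_i+\sum_{j=1}^m s_ja_{n+j}=T .
\end{equation}

An instance is \emph{$\varepsilon$-positive} if Left has a strategy that wins with probability at least $1-\varepsilon$ against every strategy of Right.
It is \emph{$\varepsilon$-negative} if Right has a randomized strategy such that, for \emph{every fixed} $s$ and every strategy of Left, Left wins with probability at most $\varepsilon$.
We need this strong form because, in Hearthstone, the friendly hero will be able to tamper with her secret.

A \emph{secret circuit game} is played in the same way, except that the public bits are assigned to the players in any fixed manner, and Left wins if and only if a given Boolean circuit satisfies $\Gamma(s,z)=1$.
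Let $D$ be the set of non-negative integers whose base 4 digits are all 0 or 1.

\begin{lemma}\label{lem:circuit}
A secret circuit game can be transformed in polynomial time into a secret partition game with all $a_i\in D$ and the same $m$, so that being $\varepsilon$-positive and being $\varepsilon$-negative are preserved.
\end{lemma}

\begin{proof}
We may assume that $\Gamma$ consists of NOT gates and of NAND gates with two distinct inputs.
Introduce a bit $o$ for the output of each gate.
For a NOT gate with input $y$, write the equation $y+o=1$.
For a NAND gate with inputs $y,y'$, take three new bits $e_1,e_2,e_3$ and write
\[
y+y'+4o+e_1+e_2+e_3=5 .
\]
This can be solved for $e_1,e_2,e_3$ exactly when $o=1-yy'$.
Finally write $o=1$ for the output gate.

Number the equations $0,1,2,\dots$, multiply equation $r$ by $16^r$, and add them.
Both sides of every equation lie between 0 and 9, so the resulting equation holds if and only if all the original ones do.
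The original coefficients are 0, 1 and 4, so the new coefficients are in $D$.
Let Left choose all new bits after the original play.
She can then satisfy the equation if and only if $\Gamma(s,z)=1$.
To make the players alternate, insert moves with coefficient 0.
The strategies inherited from the circuit game choose 0 in these moves and ignore the opponent's choices in them.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $L\in\mathrm{EXPTIME}$.
Given a word $x$ and $k\ge1$ in unary, one can construct in polynomial time a secret partition game with all $a_i\in D$ that is $2^{-k}$-positive if $x\in L$ and $2^{-k}$-negative if $x\notin L$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:circuit} it suffices to construct a secret circuit game.

\textbf{The computation.}
Take a deterministic one-tape machine deciding $L$ in exponential time.
For some $h$ polynomial in $|x|$, its computation is a table with rows $0,\dots,2^h$ and $2^h$ cyclically ordered columns, over a fixed alphabet $\Sigma$.
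Row 0 has $O(|x|+1)$ non-blank cells.
Every later cell is obtained from the three nearest cells of the preceding row by a fixed rule $g$.
We may assume that $x\in L$ if and only if cell 0 of the last row holds a particular symbol $\mathrm{acc}$.

Put $d=|\Sigma|+2$.
Let $\F$ be the smallest field of order $2^{2\cdot3^j}$ with $|\F|\ge3hdk2^k$; it is given by the irreducible polynomial $Y^{2\cdot3^j}+Y^{3^j}+1$ over $\F_2$ \cite{vanlint}.
Identify $\Sigma$ with a subset of $\F$, the blank being 0, and interpolate $g$ by a polynomial of degree less than $|\Sigma|$ in each variable.
Index the columns by $\{0,1\}^h$, least significant bit first.
Define the multilinear polynomials
\begin{align*}
\eq(y,y')&=\prod_i\bigl(y_iy'_i+(1-y_i)(1-y'_i)\bigr),\\
\suc(y,y')&=\prod_{i}y_i(1-y'_i)+\sum_{j=1}^h(1-y_j)\,y'_j\,\eq(y_{>j},y'_{>j})\prod_{i<j}y_i(1-y'_i).
\end{align*}
On Boolean arguments they are the indicators of $y'=y$ and of $y'\equiv y+1\pmod{2^h}$.
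For $r\in\F^h$ let $f_t(r)=\sum_{y\in\{0,1\}^h}\eq(r,y)\,\mathrm{cell}(t,y)$.
Then $f_0$ can be evaluated in polynomial time, and
\begin{equation}\label{eq:sum}
f_{t+1}(r)=\sum_{y\in\{0,1\}^{3h}}P_{t,r}(y),
\end{equation}
where, for $y=(y^1,y^2,y^3)$,
\[
P_{t,r}(y)=\eq(r,y^2)\suc(y^1,y^2)\suc(y^2,y^3)\,g\bigl(f_t(y^1),f_t(y^2),f_t(y^3)\bigr).
\]
This polynomial has degree at most $d$ in each of its $3h$ variables.

\textbf{Records.}
A \emph{claim} about row $t$ is a statement $f_t(r)=b$.
A \emph{record} for row $t$ is a pair $(c,\xi)\in\F^{3h}\times\F^3$, where $c=(c^1,c^2,c^3)$.
It stands for the three claims $f_t(c^i)=\xi_i$, and it is \emph{true} if all three are true.
The secret $s$ consists of independent uniform pairs $(c,\pi)\in\F^{3h}\times\F^3$, one for each record in the game.
Left \emph{seals} a record by announcing some $\nu\in\F^3$; the record is then $(c,\nu-\pi)$ by definition.
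She \emph{opens} it by announcing $(c,\pi)$.

\textbf{The game.}
There are $k$ trials, played one after another.
A trial maintains two row numbers $\mathit{lo}<\mathit{hi}$, a sealed record for row $\mathit{lo}$, and a public claim about row $\mathit{hi}$.
Initially $\mathit{lo}=0$, $\mathit{hi}=2^h$, and the public claim is $f_{2^h}(0)=\mathrm{acc}$.
The initial sealed record has its own secret point $c$, and its values are the true ones by definition, so nothing is announced for it.
The following stage is played $h$ times, with $\mathit{mid}=(\mathit{lo}+\mathit{hi})/2$.
\begin{enumerate}
\item Left seals $2h$ records for row $\mathit{mid}$.
\item Right names one of them to be kept, and Left opens all the others.
\item Right either challenges one claim in an opened record, or accepts.
If he challenges, that claim becomes the public claim, and $\mathit{hi}$ is set to $\mathit{mid}$.
If he accepts, the kept record becomes the sealed record, and $\mathit{lo}$ is set to $\mathit{mid}$.
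\end{enumerate}
After these stages there is a sealed record $(c,\xi)$ for some row $t$ and a public claim $f_{t+1}(r)=b$.
For $j=1,\dots,3h$, Right announces a univariate polynomial $q_j$ of degree at most $d$, and then Left announces the $j$th coordinate $c_j$ of $c$.
The trial is a \emph{refutation} if
\begin{gather*}
q_1(0)+q_1(1)\ne b,\qquad q_{j+1}(0)+q_{j+1}(1)=q_j(c_j)\quad(1\le j<3h),\\
q_{3h}(c_{3h})=\eq(r,c^2)\suc(c^1,c^2)\suc(c^2,c^3)\,g(\xi).
\end{gather*}
Left wins if every part of $s$ that she announced was announced correctly and no trial is a refutation.
Each message is a bit string of fixed length, with choices from a list read modulo the length of the list.
The winner can be computed in polynomial time from $s$ and the messages, so this is a secret circuit game of polynomial size.
For the analysis put
\[
q_j^*(Y)=\sum_{y_{j+1},\dots,y_{3h}\in\{0,1\}}P_{t,r}(c_1,\dots,c_{j-1},Y,y_{j+1},\dots,y_{3h}).
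\]

\textbf{Suppose that $x\in L$.}
Left seals only true records and announces everything correctly.
Then the public claim is always true.
Because of the pads $\pi$, all points $c$ and all announcements $\nu$ are uniform and mutually independent.
Right's view depends only on his own coins, the announcements $\nu$, and the coordinates of points revealed so far.
So, given his view, every unrevealed coordinate is uniform.

In a refutation we have $q_1\ne q_1^*$, since $q_1^*(0)+q_1^*(1)=b$ by \eqref{eq:sum}.
Let $j$ be the last index with $q_j\ne q_j^*$.
The remaining conditions give $q_j(c_j)=q_j^*(c_j)$; for $j=3h$ this uses that the sealed record is true.
But for each $j$, both $q_j$ and $q_j^*$ are determined before $c_j$ is revealed, and if they differ they agree at $c_j$ with probability at most $d/|\F|$.
So Left loses with probability at most $3hdk/|\F|\le2^{-k}$.

\textbf{Suppose that $x\notin L$.}
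Right names the kept record uniformly at random.
Taking Left's announcements at face value, he challenges a false opened claim if there is one, and otherwise he accepts.
At the end of a trial he announces $q_j=q_j^*$.
This strategy does not use $s$.

Fix $s$ and a strategy of Left.
Call a stage \emph{unlucky} if the kept record is the only false one of its $2h$ records.
These records are determined before Right chooses, so whatever happened earlier, a stage is unlucky with probability at most $1/(2h)$.
Hence all $k$ trials contain an unlucky stage with probability at most $2^{-k}$.

Suppose that Left announces parts of $s$ correctly and that some trial has no unlucky stage.
Throughout this trial the public claim is false and the sealed record is true.
By \eqref{eq:sum}, the polynomials $q_j^*$ then form a refutation.
So Left wins with probability at most $2^{-k}$.
\end{proof}

\subsection{Overview of the Reduction}

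Fix a secret partition game with all $a_i\in D$.
The battlefield is shown in Table~\ref{tab:field}, and its numbers are defined in the next subsection.
Play starts at the beginning of a friendly turn.
Both decks are empty, and no Fatigue damage has been taken yet.
Each hero has a total of $1+E(E+1)/2$ Health and Armor.
The enemy hero has no weapon and no cards in hand.
The friendly hero has Brass Knuckles with $m+2$ Attack and $m+3$ Durability.
Her hand consists of two Wisps and a 1/1 Emeriss of cost 1, as created by Sonya Shadowdancer.

\begin{table}[htbp]\footnotesize
\centering
\caption{Initial battlefield.}\label{tab:field}
\begin{tabular}{llccll}
\toprule
Side & Minion & Attack & Health & Status & Purpose\\
\midrule
Enemy & Shieldbearer (the \emph{Target}) & 0 & $H$ & Taunt & records the sum\\
 & Shieldbearer (the \emph{Wall}) & 0 & $\Omega$ & Taunt & blocks other attacks\\
 & Despicable Dreadlord (two) & 4 & $\Omega$ & & damage in every round\\
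 & Water Elemental & 3 & $\Omega$ & & Right's choices\\
\midrule
Friendly & Scaled Nightmare $X$ & $A$ & $\Omega$ & Taunt & writes the bits\\
 & Scaled Nightmare $X'$ & $A'$ & $\Omega$ & Taunt & writes the bits\\
 & Gahz'rilla & $4G$ & $\Omega$ & & checks the sum\\
 & Trampling Rhino & $\delta$ & $\Omega$ & & final attack\\
 & Sonya Shadowdancer & 2 & $2N$ & & creates the secret\\
 & Brann Bronzebeard & 2 & $\Omega$ & & creates the secret\\
\bottomrule
\end{tabular}
\end{table}

If nothing happens, the friendly hero dies of Fatigue one turn before the enemy hero.
Her only way to damage him is to kill the Target with the Rhino.
So she must first bring its Health into the range $1,\dots,\delta-1$.

The Attack of each Nightmare doubles in every round.
Thus, by choosing the rounds in which they attack, she writes two binary numbers $U$ and $V$ and deals damage $AU+A'V$.
Gahz'rilla's Attack is multiplied by 4 in every round, so its total damage is $G$ times a number in $D$.
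We choose $A$, $A'$ and $H$ so that Gahz'rilla can remove the bulk of the remaining Health only if $U$ and $V$ describe a solution of \eqref{eq:partition}.
In certain rounds some Nightmare has to attack, and the enemy hero decides which one by freezing the other.
These rounds are Right's moves.

The secret is created in the first $N$ rounds, while Sonya is alive.
Emeriss is replayed in each of them, and Brass Knuckles buffs random Wisps, so the Attack of a Wisp in hand comes to encode $m$ hidden random bits.
After the public moves, the Nightmares write the string $s$, and this Wisp attacks the Target.
The final range for the Target's Health ties the written string to the Attack of the Wisp.

\subsection{The Numbers in the Position}

Put $\ell=n+m$.
Call $i$ a \emph{Right index} if $i\le n$ and $i$ is even.
For a Right index put $a'_i=0$ and $\mu_i=2$.
For every other $i\le\ell$ put $a'_i=a_i$ and $\mu_i=1$.
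Let $R=4^w$, where $w\ge1$ is least such that $R>T+2\sum_ia_i$, and define
\[
\tau_i=2\ell^3+2\ell i^2+i,\qquad \tau=\tau_\ell+1,\qquad N=w\tau,\qquad \Lambda=R^\tau=4^N,\qquad t_i=2w\tau_i .
\]
Bit $i$ will be written in round $t_i$.
We have $2^{t_i}=R^{\tau_i}$, and since $2\tau_1-\tau=3\ell+1$,
\[
N+2\le t_1<t_2<\dots<t_\ell\le2N-2 .
\]
The differences $\tau_j-\tau_i$ with $i\ne j$ are non-zero and pairwise distinct.
Indeed, the residue of such a difference modulo $2\ell$ determines $j-i$, and the difference then determines $j^2-i^2$ and hence $j+i$.

Put $J=(R-1)/3$, which consists of $w$ ones in base 4, and
\[
C=\sum_ia_iR^{\tau-\tau_i},\qquad C'=\sum_ia'_iR^{\tau-\tau_i},\qquad M=\sum_i\mu_iR^{\tau_i}.
\]
All of $T,J,C,C',M$ are less than $\Lambda$.
For non-negative integers $U,V$ consider the five numbers
\begin{gather*}
F_0=U,\qquad F_1=V,\qquad F_2=CU+C'V-T\Lambda,\\
F_3=F_2+J\Lambda,\qquad F_4=M-U-V .
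\end{gather*}
With $B=16\Lambda^2$, we combine them into
\[
\Phi(U,V)=\sum_{i=0}^4F_iB^i=\gamma-\alpha U-\beta V,
\]
where
\begin{gather*}
\alpha=B^4-C(B^3+B^2)-1,\qquad \beta=B^4-C'(B^3+B^2)-B,\\
\gamma=MB^4+(J-T)\Lambda B^3-T\Lambda B^2 .
\end{gather*}
From $3\Lambda B^3\le B^4/2$ and $2\Lambda^2B^3<B^4$ we get $\alpha,\beta\ge B^4/2$ and $0<\gamma<\Lambda B^4$.

Call $(U,V)$ \emph{regular} if $U=\sum_iu_iR^{\tau_i}$ and $V=\sum_iv_iR^{\tau_i}$ for bits $u_i,v_i$ such that $u_i+v_i\ge1$ at Right indices and $u_i+v_i\le1$ at all other indices.
For a regular pair put $S=\sum_i(u_ia_i+v_ia'_i)$.

\begin{lemma}\label{lem:pack}
Let $U,V$ be non-negative integers and $\Phi=\Phi(U,V)$.
\begin{enumerate}
\item[(a)] If $\Phi\ge0$, then $U+V\le2\Lambda$.
\item[(b)] If $\Phi\in D$, then $(U,V)$ is regular and $S=T$.
\item[(c)] If $(U,V)$ is regular, $u_i+v_i\le1$ for all $i$, and $S=T$, then $\Phi\in D$ and $\Phi<4^{10N+10}$.
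\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the bounds on $\alpha,\beta,\gamma$.
In both (b) and (c) we therefore have $U+V\le2\Lambda$, so $|F_i|<3\Lambda^2<B/2$ for all $i$.
An integer has at most one expansion in powers of $B$ with all coefficients less than $B/2$ in absolute value.
As $B$ is a power of 4, the base $B$ digits of a member of $D$ are in $D$ and are less than $B/2$.
Hence $\Phi\in D$ if and only if all $F_i\in D$.

For a regular pair,
\begin{equation}\label{eq:product}
CU+C'V=S\,R^\tau+\sum_{i\ne j}(u_ja_i+v_ja'_i)\,R^{\tau+\tau_j-\tau_i}.
\end{equation}
The exponents are distinct and the coefficients are less than $R$, so this is the base $R$ expansion.

(b) Adding at most three members of $D$ produces no carry in base 4.
So $U+V+F_4=M$ holds digit by digit, which shows that $(U,V)$ is regular.
Likewise $F_2+JR^\tau=F_3$ holds digit by digit.
As $F_3$ has no base 4 digit 2, the base $R$ digit of $F_2$ at position $\tau$ is 0.
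Thus the digit of $CU+C'V=F_2+TR^\tau$ at this position is $T$, and \eqref{eq:product} gives $S=T$.

(c) Clearly $F_0,F_1,F_4\in D$.
Each coefficient $u_ja_i+v_ja'_i$ is 0 or $a_i$, so it is in $D$.
By \eqref{eq:product}, $F_2$ has these base $R$ digits and has digit 0 at position $\tau$, while $F_3$ has digit $J$ there.
So $F_2,F_3\in D$.
Finally $\Phi<B^5=4^{10N+10}$.
\end{proof}

The remaining numbers of the position are
\begin{gather*}
E=12N+10,\qquad \delta=R^{\tau_n+1},\qquad G=50E^2\Lambda,\qquad Q=G\Lambda^2,\\
A=1+Q\alpha,\qquad A'=1+Q\beta,\qquad \Omega=20E\,4^E(A+A'),\\
H_0=\Lambda+\sum_{j=1}^mR^{\tau_{n+j}}+\delta-1,\qquad H=H_0+Q\gamma .
\end{gather*}
They have $O(N)$ bits, and $N$ is polynomial in the size of the partition game.
Note that $E>100$, $\delta\le\Lambda$ and $H_0<3\Lambda$.
Every $R^{\tau_{n+j}}$ with $j\ge1$ is a multiple of $\delta$, and
\begin{equation}\label{eq:low}
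2\sum_{i=1}^nR^{\tau_i}\le\tfrac83R^{\tau_n}\le\delta-2 .
\end{equation}

\subsection{A Detailed Analysis}

We first describe all possible plays.
Call a friendly character \emph{small} if it is neither a Nightmare nor Gahz'rilla.

\begin{lemma}\label{lem:facts}
The following hold in rounds $1,\dots,E$ of every play.
\begin{enumerate}
\item[(i)] No minion with initial Health $\Omega$ dies.
Friendly characters can attack only the Target and the Wall, and enemy characters can attack only $X$ and $X'$.
\item[(ii)] In the friendly turn of round $t$, the minions $X$, $X'$ and Gahz'rilla have Attack $A2^t$, $A'2^t$ and $G4^t$.
A friendly character is Frozen in this turn if and only if the Water Elemental attacked it in round $t-1$.
\item[(iii)] Sonya dies at the end of round $N$, and no card enters the hand after that round.
There are never more than two Wisps and one Emeriss.
Every small character has Attack at most $8E\Lambda$.
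\item[(iv)] If the enemy hero takes any damage other than Fatigue, the friendly hero wins within $E$ rounds.
Otherwise she loses at the start of round $E+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the play as long as all minions with initial Health $\Omega$ are alive.
Taunt restricts the attacks as stated in (i).
Both Shieldbearers have 0 Attack, so they never attack, and friendly characters take no damage when attacking them.
Thus a friendly minion other than $X,X'$ is damaged only by the two Dreadlords at the end of each round.
This gives (ii) and the time of Sonya's death.

Sonya replaces one dead minion by one card, and nothing else creates minions or cards.
So Emeriss is played at most once in each of the first $N$ rounds, and at most once afterwards.
With Brann, each play multiplies the stats in hand by 4.
Brass Knuckles gives at most one buff per round.
Hence a Wisp or Emeriss has Attack at most $(E+1)4^{N+1}\le8E\Lambda$.
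The other small characters have Attack at most $\max(\delta,m+2)$.
This gives (iii).

A round has at most 16 attacks and two Dreadlord effects, each dealing at most $4^E(A+A')$ damage to a given minion.
The total over $E$ rounds is less than $\Omega$, which proves (i).

The friendly hero takes only Fatigue damage.
Fatigue alone leaves each hero with exactly 1 Health in round $E$, and she is the next to draw.
This gives (iv).
\end{proof}

Consider any moment at which the Target is alive.
Let $U$ be the sum of $2^t$ over the rounds $t$ in which $X$ has attacked the Target, and define $V$ in the same way for $X'$.
Let $Z\in D$ be the sum of $4^t$ over the rounds in which Gahz'rilla has attacked it.
Let $\rho$ be the damage dealt to it by small characters.
By Lemma~\ref{lem:facts}, its Health is
\begin{equation}\label{eq:health}
\eta=H-AU-A'V-GZ-\rho=(H_0-U-V-\rho)+G\bigl(\Lambda^2\Phi(U,V)-Z\bigr).
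\end{equation}

\begin{lemma}\label{lem:yes}
If the partition game is $\varepsilon$-positive, the value is at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
The friendly hero takes the following actions and no others.

\textbf{Creating the secret.}
In each of the rounds $1,\dots,N$ she plays Emeriss in her seventh slot.
It dies at the end of the round, and in rounds $1,\dots,N-1$ Sonya survives and returns it.
For $j=1,\dots,m$, in round $N-w\tau_{n+j}$ she attacks the Wall with her hero after playing Emeriss.
At this moment her hand consists of the two Wisps.
She sets $s_j=0$ if the first Wisp is buffed, and $s_j=1$ otherwise.
This buff is later multiplied by 4 exactly $w\tau_{n+j}$ times.
So after round $N$ the first Wisp has Attack and Health
\begin{equation}\label{eq:wisp}
\Lambda+\sum_{j=1}^m(1-s_j)R^{\tau_{n+j}} .
\end{equation}
The string $s$ is uniform and independent of everything the enemy hero has seen.

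\textbf{Playing the partition game.}
In round $t_i$ at most one Nightmare is Frozen.
There are two cases.

(i) Suppose that $i$ is a Right index.
If $X'$ is Frozen, she sets $z_i=1$ and attacks the Target with $X$.
Otherwise she sets $z_i=0$ and attacks it with $X'$.

(ii) Suppose that $i$ is not a Right index.
If $i\le n$ she obtains $z_i$ from Left's strategy, and if $i=n+j$ she sets $z_i=s_j$.
When $z_i=1$, she attacks the Target with one Nightmare that is not Frozen, preferring $X$.

Through round $t_n$, what the enemy hero sees is determined by his own actions and the bits $z_i$ chosen so far.
So his strategy induces a strategy of Right, and \eqref{eq:partition} holds with probability at least $1-\varepsilon$.
Assume that it holds.
Then the pair $(U,V)$ satisfies the hypotheses of Lemma~\ref{lem:pack}(c).

\textbf{Checking the sum.}
For $e=0,\dots,10N+9$, Gahz'rilla attacks the Target in round $2N+e$ if and only if the base 4 digit of $\Phi(U,V)$ at position $e$ is 1.
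This makes $Z=\Lambda^2\Phi(U,V)$.
She also plays the first Wisp in round $2N$ and attacks the Target with it in round $2N+1$, so $\rho$ equals \eqref{eq:wisp}.
With all these attacks, \eqref{eq:health} and \eqref{eq:low} give
\[
\eta=\delta-1-\sum_{i=1}^n(u_i+v_i)R^{\tau_i}\in\{1,\dots,\delta-1\}.
\]
As the Health of the Target never increases, none of these attacks kills it.
In round $E$ the Rhino kills it with positive excess damage, and she wins by Lemma~\ref{lem:facts}(iv).
\end{proof}

The friendly hero has many other options.
For example, she can bias the secret by playing a Wisp early, save Emeriss for later, or attack several times with both Wisps.
We do not prevent any of this.
Instead we show that, once Sonya is dead, only polynomially many secrets remain available to her.

\begin{lemma}\label{lem:no}
If the partition game is $\varepsilon$-negative, the value is at most $E^8\varepsilon$.
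\end{lemma}

\begin{proof}
\textbf{The enemy's strategy.}
For odd $i\le n$, the enemy hero sets $z_i=1$ if a Nightmare attacks the Target in round $t_i$, and $z_i=0$ otherwise.
For a Right index $i$, he obtains $z_i$ from Right's strategy in round $t_i-1$.
In that round the Water Elemental attacks $X'$ if $z_i=1$, and $X$ if $z_i=0$.
He does nothing else.
In particular, he makes no random choice in the first $N$ rounds.
If the game ends early, we complete $z$ by using 0 for Left's remaining moves and Right's strategy for his.

\textbf{What a win implies.}
By Lemma~\ref{lem:facts}, the friendly hero wins only if the Rhino attacks the Target at a moment when $1\le\eta\le\delta-1$.
Consider \eqref{eq:health} at this moment.
From $\eta>0$ we get $Q\Phi>-H_0>-Q$, so $\Phi\ge0$, and $U+V\le2\Lambda$ by Lemma~\ref{lem:pack}(a).
At most five small characters attack in each round, so $\rho\le40E^2\Lambda$.
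Therefore
\[
|\eta-(H_0-U-V-\rho)|<3\Lambda+40E^2\Lambda<G .
\]
By \eqref{eq:health} this difference is a multiple of $G$, so it is 0.
That is,
\begin{equation}\label{eq:split}
\Lambda^2\Phi=Z\qquad\text{and}\qquad U+V=H_0-\rho-\eta .
\end{equation}
As $Z\in D$ and $\Lambda^2$ is a power of 4, we have $\Phi\in D$.
By Lemma~\ref{lem:pack}(b), $(U,V)$ is regular and $S=T$.
At a Right index, $u_i+v_i\ge1$ and the freezing give $(u_i,v_i)=(z_i,1-z_i)$.
At an odd index $i\le n$ we have $u_i+v_i=z_i$.
So \eqref{eq:partition} holds for $z$ and for the string $s$ defined by $s_j=u_{n+j}+v_{n+j}$.

\textbf{Counting the secrets.}
Condition on the complete history of the first $N$ rounds.
Let $\rho_0$ be the value of $\rho$ after them.
Let $\theta_1,\theta_2,\theta_3$ be the Attack of the two Wisps and Emeriss at that time, wherever they are, with 0 for a card that is gone.
Afterwards Emeriss is played at most once.
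So the later Attack of the $i$th of these cards is $\theta_i$ or $4\theta_i$, plus a number between 0 and $4E$.
Sonya is dead, Brann has Attack 2, and the hero has Attack at most $m+2\le E$.
Each character attacks at most $E$ times, so
\[
\rho=\rho_0+\kappa_1\theta_1+\kappa_2\theta_2+\kappa_3\theta_3+\kappa_4\delta+\kappa_5
\]
with non-negative integers $\kappa_1,\kappa_2,\kappa_3\le4E$, $\kappa_4\le E$ and $\kappa_5\le14E^2$.
This leaves at most $(5E)^3\cdot2E\cdot15E^2=3750E^6$ values of $\rho$.

For each of them, \eqref{eq:split} confines $U+V$ to $\delta-1$ consecutive integers.
By \eqref{eq:low},
\[
\sum_{j=1}^ms_jR^{\tau_{n+j}}=\delta\left\lfloor\frac{U+V}{\delta}\right\rfloor ,
\]
so there are at most two possibilities for $s$.
Hence the history of the first $N$ rounds determines a list of at most $7500E^6\le E^8$ strings, and in every winning continuation \eqref{eq:partition} holds for some $s$ in this list.

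Given this history, the friendly hero's strategy induces a randomized strategy of Left, in which later random buffs count as Left's own coins.
For each fixed $s$ in the list, \eqref{eq:partition} therefore holds with probability at most $\varepsilon$.
A union bound over the list, followed by averaging over the histories, finishes the proof.
\end{proof}

The matching upper bounds are simple.

\begin{lemma}\label{lem:upper}
For positions that use only the cards in the Appendix, the value can be computed in time $2^{O(E)}$ times a polynomial in the input size.
In the face-up game it can be computed in polynomial space.
\end{lemma}

\begin{proof}
A player holds at most 10 cards after drawing, and every card that enters the hand later in the turn costs 1 Mana.
So a turn has a bounded number of actions.
Each action has a bounded number of effects and random outcomes, and increases the bit length of the numbers by at most a constant.
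Thus the game tree has bounded branching and depth $O(E)$, and each of its nodes is computable in polynomial time.
A player's information set is given by the sequence of that player's observations and actions, so the game has perfect recall.
By Koller and Megiddo \cite{koller}, the value of a two-player zero-sum game with perfect recall can be computed in time polynomial in the size of its tree.

In the face-up game, the value of a node is the maximum, the minimum or a weighted average of the values of its children.
All chance probabilities have a fixed common denominator, so these values have $O(E)$ bits.
Depth-first search computes them in polynomial space.
\end{proof}

We can now state the results.
Both concern the rules of Section~\ref{sec:rules}: numbers and turns are unbounded, and the limits on the battlefield, hands and decks are the standard ones.

\begin{theorem}\label{thm:main}
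For every $L\in\mathrm{EXPTIME}$ there is a polynomial-time algorithm that maps a word $x$ and a unary number $p\ge1$ to an instance of Hearthstone with hidden hands such that:
\begin{enumerate}
\item[(a)] the position has eleven minions, one weapon, three cards in hand and empty decks, and is completely known to both players;
\item[(b)] every play ends within $E$ rounds or with the friendly hero's death at the start of round $E+1$, where $E$ is polynomial in $|x|$ and $p$;
\item[(c)] the value is at least $1-2^{-p}$ if $x\in L$, and at most $2^{-p}$ if $x\notin L$.
\end{enumerate}
For the cards in the Appendix, the value problem is EXPTIME-complete, and no polynomial-time algorithm approximates the value within any fixed additive error less than $1/2$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:exp} with parameter $k$ and build the position above.
The number $E$ is bounded by a polynomial in $|x|$ and $k$.
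So the least $k$ with $E^82^{-k}\le2^{-p}$ is polynomial in $|x|$ and $p$, and we find it by trying $k=1,2,\dots$.
Part (a) holds by construction, (b) is Lemma~\ref{lem:facts}(iv), and (c) follows from Lemmas~\ref{lem:yes} and~\ref{lem:no}.
Lemma~\ref{lem:upper} gives membership in EXPTIME.
The last assertion follows from (c), since $\mathrm{P}\ne\mathrm{EXPTIME}$ by the time hierarchy theorem.
\end{proof}

\begin{theorem}\label{thm:open}
For the cards in the Appendix, the value problem of the face-up game is PSPACE-complete.
Deciding whether there is a forced win is PSPACE-hard even for positions with nine minions, no weapons, and no cards in hands or decks.
\end{theorem}

\begin{proof}
Membership is part of Lemma~\ref{lem:upper}.
A quantified Boolean formula is a secret circuit game with $m=0$, which is $0$-positive if the formula is true and $0$-negative if it is false.
Apply Lemma~\ref{lem:circuit} and build the position, but omit Sonya, Brann, the weapon, the hand, and the term $\Lambda$ in $H_0$.
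The proof of Lemma~\ref{lem:yes} applies with no actions in the first $N$ rounds and with $\rho=0$.
The proof of Lemma~\ref{lem:no} applies with $\theta_1=\theta_2=\theta_3=0$.
There are no random elements and $\varepsilon=0$, so the friendly hero has a forced win if and only if the formula is true.
\end{proof}

\section{Comments}

For our eleven cards, Theorems~\ref{thm:main} and~\ref{thm:open} show what random elements add to Hearthstone.
If their outcomes are public, mate-in-$n$ stays in PSPACE.
If one player sees them privately, it becomes EXPTIME-complete, although the game is no longer than before.

Both limits that we removed are needed for these cards.
With the limit of 89 turns, Lemma~\ref{lem:upper} gives a polynomial-time algorithm.
With bounded numbers there are finitely many positions, and Fatigue ends each game after boundedly many rounds.

The lower bounds hold for every card pool that contains ours.
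We do not claim the upper bounds for the whole Wild format, where one turn can contain arbitrarily many actions \cite{hoffmann}.
We also leave open the question of Hoffmann, Lynch, and Winslow about winning in a single turn with a large shuffled deck, since our positions need many turns and never draw a card.

\section*{Appendix}

The eleven cards and the texts on which the proofs rely are as follows.

\begin{center}\small
\begin{tabular}{lp{9cm}}
\toprule
Card & Text\\
\midrule
Brann Bronzebeard & Your Battlecries trigger twice.\\
Brass Knuckles (weapon) & After your hero attacks, give a random minion in your hand +1/+1.\\
Despicable Dreadlord & At the end of your turn, deal 1 damage to all enemy minions.\\
Emeriss & Battlecry: Double the Attack and Health of all minions in your hand.\\
Gahz'rilla & Whenever this minion takes damage, double its Attack.\\
Scaled Nightmare & At the start of your turn, double this minion's Attack.\\
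Shieldbearer & Taunt. (Its Attack is 0.)\\
Sonya Shadowdancer & After a friendly minion dies, add a 1/1 copy of it to your hand. It costs (1).\\
Trampling Rhino & Rush. After this attacks and kills a minion, excess damage hits the enemy hero.\\
Water Elemental & Freeze any character damaged by this minion.\\
Wisp & No text. (A 1/1 minion of cost 0.)\\
\bottomrule
\end{tabular}
\end{center}

Sonya does not copy herself.
The proofs do not depend on whether she copies a minion that dies at the same time as she does.

\end{document}
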